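\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The cost of certified trace estimation at every spectrum\\ for algorithms of bounded depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Hutch++ estimates the trace of a symmetric matrix to a tolerance $\varepsilon$, with failure probability $\delta$, by balancing the cost of deflation against the cost of sampling. We ask whether another algorithm could stop much earlier on a given spectrum. Let $\tau_r$ be the Frobenius distance from the matrix to a multiple of the identity plus a matrix of rank $r$. For algorithms that use a bounded number of passes or a Krylov space of bounded depth, we prove that the optimal number of matrix-vector products is $\min_r\{r+4\log(1/\delta)\tau_r^2/\varepsilon^2\}$, up to a constant factor and an additive $O(\log(1/\delta))$. This holds for every fixed spectrum with a uniformly random eigenbasis. The algorithm may be designed for that spectrum, as long as it remains correct on other inputs. When sampling dominates and $\delta\to0$, the constant $4$ is asymptotically exact. For unrestricted adaptive algorithms we obtain the lower bound with a polynomial loss in the rank. The proof shows that deleting a typical eigenvalue has almost the same effect on a block Krylov method as slightly changing the covariance of its starting vectors.
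\end{abstract}

\section{Introduction}

Log-determinants, triangle counts and the Estrada index are all traces of a symmetric matrix $A\in\R^{n\times n}$ that is accessible only through matrix-vector products. The basic tool in this setting is the estimator $\tr_m(A)=\frac1m\sum_{i=1}^m x_i^TAx_i$ of Girard and Hutchinson~\cite{girard,hutchinson}. For independent standard Gaussian vectors $x_i$ it satisfies~\cite[Theorem 1]{ck}
\begin{equation}\label{eq:tail}
\mathbb{P}\big(|\tr_m(A)-\tr(A)|\ge\varepsilon\big)\le 2\exp\Big(-\frac{m\varepsilon^2}{4\|A\|_F^2+4\varepsilon\|A\|_2}\Big).
\end{equation}
Hutch++~\cite{hpp} first removes a low-rank approximation from $A$ and samples only the remainder. Persson, Cortinovis and Kressner~\cite{pck} turned it into an algorithm, A-Hutch++, that takes a tolerance $\varepsilon$ and a failure probability $\delta$ and decides by itself when to stop. It chooses the rank $r$ by approximately minimizing
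\begin{equation}\label{eq:pck}
m(r)=2r+4\varepsilon^{-2}\log(2/\delta)\,\|A^{(r)}_{\mathrm{rest}}\|_F^2,
\end{equation}
where $A^{(r)}_{\mathrm{rest}}$ is the remainder after deflating $r$ directions.

The minimum of~\eqref{eq:pck} is the cost of one strategy. Whether it is also the cost of the problem, for the matrix at hand, is not answered by the lower bounds in~\cite{jiang,hpp,wimmer,wzz}. These are worst-case results, proved on specially chosen matrices. The same is true of the sharp bounds for certifying low-rank approximations in~\cite{liuqu}. They leave room for an algorithm that recognizes clusters, gaps or a particular rate of decay and is much faster when it finds them.

\subsection{Contributions}

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$ and define
\begin{equation}\label{eq:mstar}
\tau_r^2=\min_{\mu\in\R}\ \min_{|R|\le r}\ \sum_{j\notin R}(\lambda_j-\mu)^2,
\qquad
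m^*=\min_{r\ge0}\Big\{r+\frac{4\log(1/\delta)}{\varepsilon^2}\tau_r^2\Big\}.
\end{equation}
Thus $\tau_r$ is the smallest Frobenius error of a rank-$r$ approximation of any shift $A-\mu I$. The number $m^*$ is an idealized form of~\eqref{eq:pck}. The shift is needed because one product recognizes a multiple of the identity.

Our main result, Theorem~\ref{thm:lower}, concerns algorithms of \emph{depth} $p$. These make $p$ passes over the matrix or work in a block Krylov space of depth $p$. Hutch++, A-Hutch++, Nyström++~\cite{pck} and XTrace~\cite{xtrace} all have depth at most two. Suppose that such an algorithm meets the tolerance on every input with probability $1-\delta$, and typically stops after $m\ge9\log(1/\delta)$ products on a random rotation of $A$. We show that for every $\eta\in(0,1)$
\[
\varepsilon\sqrt m\ \ge\ 2\tau_r\Big((1-\eta)\sqrt{\log(1/\delta)}-\sqrt{\log4}\Big),\qquad r=(2p/\eta)^a\,m,
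\]
where $a$ is an absolute constant. Nothing is assumed about the eigenvalues, and they are not perturbed. The algorithm may even be told what they are, so that it only has to verify the trace.

In Section~\ref{sec:upper} we combine standard ingredients into a shifted variant of A-Hutch++ that matches this bound. For fixed $p\ge2$ the optimal cost is therefore $m^*$, up to a constant factor and an additive $O(\log(1/\delta))$. When sampling dominates and $\delta\to0$, the constant $4$ in~\eqref{eq:pck} is optimal as well. For the estimator $\tr_m$ itself this was shown in~\cite[Appendix B]{pck}.

An unrestricted algorithm is covered by $p=m$. This still gives the sharp constant when a polynomial number of eigenvalues contributes little to $\tau_r$. For general spectra it only shows that the cost is at least a fixed power of $m^*$. We do not prove constant-factor optimality among unrestricted algorithms.

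The closest earlier technique is that of Chewi et al.~\cite{chewi}, refined in~\cite{dem,mmsuw}. It reduces an algorithm to a block Krylov method and then compares two spectra, and we use the same reduction. Those works design spectra with few distinct eigenvalues of high multiplicity, so that the data consist of Wishart matrices. For example, \cite[Theorem 2.4]{dem} needs a dimension of order at least $m^6$. Here the spectrum is given, all eigenvalues may be simple, and only $O(m)$ of them may matter. Gaussian approximation in total variation is then unavailable, since even one $m\times m$ Wishart matrix requires far more than $m^3$ degrees of freedom~\cite{bder}. Nor can we move the eigenvalues slightly, because $p$ products can test an annihilating polynomial of degree $p$. Instead we delete some eigenvalues and duplicate others. The new tool that controls this operation is Lemma~\ref{lem:exchange}.

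\subsection{Notation}

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The superscript $T$ denotes the plain transpose, also for complex matrices. The letters $c,C$ denote absolute constants that may change between occurrences. For $\psi\in\R^d$ and a matrix $S$, we write $\psi\otimes S$ for the matrices $\psi_1S,\dots,\psi_dS$ stacked vertically. A \emph{test} is a measurable function $f$ with values in $[0,1]$. For a random variable $X$ with law $P$ we set
\[
\ell_f(X)=\ell_f(P)=\sqrt{\log\big(1/\E f(X)\big)}.
\]
We use the following standard facts; see~\cite{ledoux,vershynin}.
\begin{itemize}
\item[(F1)] If a set has standard Gaussian measure at least $1/2$, the points at Euclidean distance at least $t$ from it have measure at most $e^{-t^2/2}$. For a set of measure at least $1/4$ the same holds at distance $t+1$.
\item[(F2)] Under a Gaussian measure with covariance at most $2I$, and for a $K$-Lipschitz function $X$, the function $t\mapsto t^{-1}\log\E e^{tX}$ is $K^2$-Lipschitz on $\R$ (Herbst's argument).
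\item[(F3)] If $G\in\R^{N\times s}$ is standard Gaussian and $E$ is symmetric, then $\E\|G^TEG-\tr(E)I\|_2\le C(\sqrt s\|E\|_F+s\|E\|_2)$. This follows from~\eqref{eq:tail} and a net argument.
\item[(F4)] Let $\nu$ be an even density on $\R^s$ with $\|\nabla^2\log\nu+I\|_2\le\beta\le1/2$ everywhere. Its covariance lies between $(1+\beta)^{-1}I$ and $(1-\beta)^{-1}I$, by the Cramér--Rao and Brascamp--Lieb inequalities. Moreover, $\nu$ is sub-Gaussian, so a matrix with $s$ independent columns drawn from $\nu$ has spectral norm at most $C\sqrt s$ with probability at least $1-e^{-s}$.
\end{itemize}

\section{A lower bound for every spectrum}

\subsection{Setting and main result}

An algorithm chooses query vectors $q$, receives $Aq$, and at some point stops and returns a number. It may be randomized and adaptive, and it works in exact arithmetic. We call it \emph{$(\varepsilon,\delta)$-reliable} if, for every symmetric $n\times n$ input, the probability of returning a number farther than $\varepsilon$ from the trace is at most $\delta$.

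\begin{definition}\label{def:depth}
The first $m$ products of an algorithm have \emph{depth at most $p$} if one of the following conditions holds for all inputs $A$.
\begin{itemize}
\item[(i)] They are made in at most $p$ batches, each depending only on the answers to earlier batches and on the random bits.
\item[(ii)] All their query vectors lie in $\spn\{A^jv_i:\ i\le m,\ 0\le j<p\}$, where $v_1,\dots,v_m$ are random vectors drawn independently of $A$.
\end{itemize}
The algorithm has depth at most $p$ if this is true for every $m$.
\end{definition}

Condition (ii) allows any number of passes. A-Hutch++ satisfies it with $p=2$, since it only multiplies combinations of its Gaussian vectors and their images under $A$. The first $m$ products of any algorithm satisfy (i) with $p=m$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $a$ with the following property. Let $A$ be symmetric, $\eta\in(0,1)$, $\delta\in(0,1/4]$ and $m\ge9\log(1/\delta)$. Consider an $(\varepsilon,\delta)$-reliable algorithm whose first $m$ products have depth at most $p$. Suppose that on the input $UAU^T$, with $U$ Haar distributed on the orthogonal group, it stops within $m$ products with probability at least $1/2$. Then
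\begin{equation}\label{eq:lower}
\varepsilon\sqrt m\ge2\tau_r\Big((1-\eta)\sqrt{\log(1/\delta)}-\sqrt{\log4}\Big),\qquad r=(2p/\eta)^am.
\end{equation}
\end{theorem}

The proof uses reliability only on matrices all of whose eigenvalues are eigenvalues of $A$. Hence the theorem remains true under a promise such as positive definiteness or a bound on the condition number.

\subsection{Reduction to block Krylov moments}

Let $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$, $D=2p+1$ and $\varphi_j=(1,\lambda_j,\dots,\lambda_j^{2p})^T\in\R^D$. For a standard Gaussian matrix $G\in\R^{n\times m}$ with rows $g_j^T$, define
\begin{equation}\label{eq:moments}
\M(\Lambda)=\big(G^T\Lambda^iG\big)_{i=0}^{2p}=\sum_{j=1}^n\varphi_j\otimes g_jg_j^T .
\end{equation}
The next lemma is a bounded-depth version of the reduction in~\cite{chewi}.

\begin{lemma}\label{lem:sim}
Consider an event determined by the random bits of an algorithm and its first $m$ products, which have depth at most $p$. There is a test $f$, independent of $\Lambda$, such that the event has probability $\E f(\M(\Lambda))$ on the input $U\Lambda U^T$.
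\end{lemma}
\begin{proof}
Fix the random bits. In case (ii) let $V=[v_1,\dots,v_m]$ and replace the queries by the batches $V,AV,\dots,A^{p-1}V$, whose answers determine the original ones. In both cases there are now at most $p$ batches, and at most $m$ queries lie outside the span of the earlier queries and answers.

We reveal $U$ gradually, keeping orthonormal lists $(x_i)$ and $(y_i)$ with $Uy_i=x_i$. Given these lists, $U$ is a uniformly random isometry between their orthogonal complements. Each batch is processed in two steps.

First, for each query outside $\spn(x_i)$, append its normalized orthogonal component to $(x_i)$. Append to $(y_i)$ the normalized projection onto $\spn(y_i)^\perp$ of an unused column of $G$. This vector is uniform on the unit sphere of the complement, as required.

Second, write each query as $\sum_ic_ix_i$ and form $z=\Lambda\sum_ic_iy_i$. If $z\notin\spn(y_i)$, append its normalized orthogonal component to $(y_i)$, and append an independent uniform unit vector from $\spn(x_i)^\perp$ to $(x_i)$. The answer is $Uz=\sum_i(y_i^Tz)x_i$.

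By induction, all vectors $y_i$ and $z$ formed up to batch $j$ are combinations of the columns of $G,\Lambda G,\dots,\Lambda^jG$. Their coefficients and inner products can be computed from $\M(\Lambda)$. Thus the simulation needs only $\M(\Lambda)$ and independent randomness. Let $f$ be the conditional probability of the event given $\M(\Lambda)$.
\end{proof}

\subsection{Exchanging an eigenvalue for a change of variances}

Each eigenvalue contributes one term to~\eqref{eq:moments}. The following lemma says that a term of small leverage can be absorbed by rescaling the other terms so that the mean is preserved. It is proved in Section~\ref{sec:exchange}.

\begin{lemma}\label{lem:exchange}
There is an absolute constant $c_0$ with the following property. Let $D\ge3$, $d\le D$, and let $\psi_0,\dots,\psi_N\in\R^d$ satisfy
\[
\sum_{j=1}^N\psi_j\psi_j^T=I,\qquad\|\psi_j\|_2^2\le\kappa\quad(0\le j\le N).
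\]
Let $g_0,\dots,g_N\in\R^s$ be independent standard Gaussian vectors, and assume that $\kappa\ge e^{-s}$ and $\alpha:=\kappa s\le D^{-c_0}$. For arbitrary $b_1,\dots,b_N\ge1/2$ set
\[
X=\psi_0\otimes g_0g_0^T+\sum_{j=1}^Nb_j\,\psi_j\otimes g_jg_j^T,
\qquad
X'=\sum_{j=1}^N(b_j+\psi_j^T\psi_0)\,\psi_j\otimes g_jg_j^T .
\]
Then every test $f$ with $\ell_f(X)\le\sqrt s$ satisfies $\ell_f(X')\le\ell_f(X)+D^{c_0}\alpha$. The same holds with $X$ and $X'$ interchanged.
\end{lemma}

One should think of $\kappa\approx d/N$, so that $N$ only needs to be proportional to $s$. Undoing the rescaling costs about $\sqrt\alpha$, which is much larger than the error $\alpha$ in the lemma. This is what leads to a sharp constant.

To arrange small leverages we use a result of Cohen et al.

\begin{lemma}[{\cite[Lemma 1]{cohen}}]\label{lem:weights}
For any finite family of vectors $\varphi_j\in\R^D$ and any $\kappa>0$ there are weights $w_j\in[0,1]$, at most $D/\kappa$ of them different from $1$, such that $w_j^2\varphi_j^T\big(\sum_iw_i^2\varphi_i\varphi_i^T\big)^\dagger\varphi_j\le\kappa$ for all $j$.
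\end{lemma}

Changes of measure are handled by the following form of Hölder's inequality.

\begin{lemma}\label{lem:holder}
Let $P,Q$ be equivalent probability measures, $y,K>0$ and $t=y/K$. If $\ell_f(P)\le y$ and $\log\E_P(dP/dQ)^t\le t(1+t)K^2$, then $\ell_f(Q)\le y+K$.
\end{lemma}
\begin{proof}
Since $0\le f\le1$, we have $(\E_Pf)^{1+t}\le(\E_Qf)^t\,\E_P(dP/dQ)^t$. Taking logarithms gives $\ell_f(Q)^2\le(1+1/t)y^2+(1+t)K^2=(y+K)^2$.
\end{proof}

\subsection{Construction of a second spectrum}

We can now build the matrix that an algorithm confuses with $A$.

\begin{theorem}\label{thm:pair}
There is an absolute constant $a$ with the following property. Let $\eta\in(0,1)$, $1\le u\le\sqrt m/3$, $r=(2p/\eta)^am$ and $0<\Delta\le2u\tau_r/\sqrt m$. By deleting some diagonal entries of $\Lambda$ and duplicating equally many others, one can obtain a matrix $\Lambda'$ with $\tr\Lambda'\ge\tr\Lambda+\Delta$ such that
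\begin{equation}\label{eq:pair}
\ell_f(\M(\Lambda'))\le\ell_f(\M(\Lambda))+\frac{\Delta\sqrt m}{2\tau_r}+\eta u
\end{equation}
for every test $f$ with $\ell_f(\M(\Lambda))\le u$. The same holds with $\tr\Lambda'\le\tr\Lambda-\Delta$.
\end{theorem}
\begin{proof}
The last claim follows by considering $-\Lambda$. Order the eigenvalues increasingly. Let $\theta=\eta/100$ and $N_0=\lceil(D/\theta)^cm\rceil$, where $c$ is a sufficiently large absolute constant. Choose $a$ so large that $r\ge4N_0$, and put $N_l=2^lN_0$.

\emph{Step 1: the eigenvalues that may be moved.} For $l\ge1$ define the block
\[
I_l=\{j:\ N_{l-1}<\min(j,n+1-j)\le N_l\}.
\]
It has at most $N_l$ elements and consists of at most two intervals. Apply Lemma~\ref{lem:weights} to $(\varphi_j)_{j\in I_l}$ with $\kappa_l=D/(\theta N_l)$. Call $j$ \emph{free} if it lies in a block and $w_j=1$. At most $\theta N_l$ elements of $I_l$ are not free. There is a linear isomorphism $T_l$ from $\spn\{\varphi_j:j\in I_l,\ w_j>0\}$ onto some $\R^d$, $d\le D$, such that the vectors $\psi_j=T_l(w_j\varphi_j)$ satisfy
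\begin{equation}\label{eq:frame}
\sum_{j\in I_l}\psi_j\psi_j^T=I,\qquad\|\psi_j\|_2^2\le\kappa_l .
\end{equation}

For any $\mu\in\R$ and $y\ge0$, the set $\{j:(\lambda_j-\mu)^2>y\}$ is the union of an initial and a final segment of the indices. If it has $t$ elements, it meets only blocks with $N_{l-1}<t$. It therefore contains at most $2N_0+4\theta t$ indices that are not free, and at least $(1-4\theta)\max(t-4N_0,0)$ that are. Integrating over $y$ gives
\[
\sigma^2:=\sum_{j\text{ free}}(\lambda_j-\mu)^2\ge(1-4\theta)\tau_{4N_0}^2\ge(1-4\theta)\tau_r^2>0 .
\]
Now let $\mu$ be the mean of the free eigenvalues. Put $x_j=\Delta(\lambda_j-\mu)/\sigma^2$ for free $j$, and $x_j=0$ otherwise. Then
\begin{equation}\label{eq:x}
\sum_jx_j=0,\qquad\sum_jx_j\lambda_j=\Delta,\qquad\|x\|_2\le\frac{\Delta}{\tau_r\sqrt{1-4\theta}}\le\frac{3u}{\sqrt m}\le1 .
\end{equation}
Ideally, $\lambda_j$ would occur $1+x_j$ times in $\Lambda'$.

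\emph{Step 2: rounding.} Let $X_t=\sum_{j>t}x_j$ and $e_j=\lceil X_{j-1}\rceil-\lceil X_j\rceil$. Then $e_j\in\{0,\operatorname{sign}x_j\}$ and $\sum_je_j=0$. The sum of $e_j-x_j$ over any interval is less than one in modulus. Let $\Lambda'$ contain $1+e_j$ copies of $\lambda_j$ for each $j$. Summation by parts gives
\[
\tr\Lambda'-\tr\Lambda=\sum_{t=1}^{n-1}\lceil X_t\rceil(\lambda_{t+1}-\lambda_t)\ge\sum_{t=1}^{n-1}X_t(\lambda_{t+1}-\lambda_t)=\Delta .
\]
Each block splits into at most four intervals on which $x$ does not change sign. By~\eqref{eq:x}, the number of changes in $I_l$ satisfies
\begin{equation}\label{eq:kl}
k_l:=\sum_{j\in I_l}|e_j|\le\sqrt{N_l}\,\|x\|_2+4\le7u\sqrt{N_l/m}\le3\sqrt{N_l}.
\end{equation}
In particular $k_l\kappa_l\le\theta^2/20$, by the choice of $N_0$.

For a unit vector $v$ and free $j\in I_l$, the number $v^T\psi_j$ is a polynomial in $\lambda_j$ of degree less than $D$, and it is at most $\sqrt{\kappa_l}$ in modulus. Along the free indices these numbers form at most $D$ monotone runs, so their total variation is at most $2D\sqrt{\kappa_l}$. The partial sums of $e_j-x_j$ along $I_l$ are at most $2$ in modulus. Summation by parts therefore gives $|\sum_{j\in I_l}(e_j-x_j)v^T\psi_j|\le6D\sqrt{\kappa_l}$. Together with~\eqref{eq:frame}, this yields
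\begin{equation}\label{eq:disc}
\Big\|\sum_{j\in I_l}e_j\psi_j\Big\|_2\le\Big(\sum_{j\in I_l}x_j^2\Big)^{1/2}+6D\sqrt{\kappa_l}.
\end{equation}

\emph{Step 3: absorbing the changed terms.} Consider a block with $k_l>0$ and let $H_l=\{j\in I_l:w_j>0,\ e_j\ne-1\}$. The matrix $E_l=\sum_{j\in H_l}\psi_j\psi_j^T$ is at least $(1-k_l\kappa_l)I$. Hence the vectors $\tilde\psi_j=E_l^{-1/2}\psi_j$ have squared norm at most $2\kappa_l$, and $\sum_{j\in H_l}\tilde\psi_j\tilde\psi_j^T=I$. In these coordinates, the terms of~\eqref{eq:moments} with $j\in H_l$ are $w_j^{-1}\tilde\psi_j\otimes g_jg_j^T$, and they occur in both $\M(\Lambda)$ and $\M(\Lambda')$. In addition, $\M(\Lambda)$ has an independent term $\tilde\psi_i\otimes gg^T$ for each $i\in I_l$ with $e_i=-1$, and $\M(\Lambda')$ has one for each $i\in I_l$ with $e_i=1$.

We absorb these additional terms one at a time, using Lemma~\ref{lem:exchange}. Doing so in every block turns $\M(\Lambda)$ into a sum $\M^-$ and $\M(\Lambda')$ into a sum $\M^+$. These two differ only in the coefficients
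\[
b_j^\pm=w_j^{-1}+\tilde\psi_j^T\sum_{i\in I_l,\ e_i=\pm1}\tilde\psi_i,\qquad j\in H_l .
\]
All coefficients that occur along the way are at least $1-2k_l\kappa_l\ge1-\theta$.

In block $l$ we apply the lemma with $\kappa=2\kappa_l$ and $s=s_l=\lceil5m(N_l/m)^{1/4}\rceil$. This is allowed because a test may discard all but the leading $m\times m$ submatrices and average over the independent terms that are not involved. We have $s_l\ge\log N_l$, and so $\kappa\ge e^{-s_l}$. Also $\alpha_l=2\kappa_ls_l\le12(D/\theta)(m/N_l)^{3/4}\le D^{-c_0}$. By~\eqref{eq:kl}, all exchanges together increase $\ell_f$ by at most
\begin{equation}\label{eq:total}
\sum_lk_lD^{c_0}\alpha_l\le\frac{84uD^{c_0+1}}{\theta}\sum_{l\ge1}(m/N_l)^{1/4}\le\theta u,
\end{equation}
provided that $\ell_f$ stays below $3u\le\sqrt m$. In particular, $\ell_f(\M^-)\le y:=\ell_f(\M(\Lambda))+\theta u\le2u$.

\emph{Step 4: changing the variances.} We pass from $\M^-$ to $\M^+$ by multiplying the covariance of each $g_j\in\R^m$, $j\in H_l$, by $1+z_j$, where
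\[
z_j=\frac{1}{b_j^-}\,\tilde\psi_j^T\sum_{i\in I_l}e_i\tilde\psi_i .
\]
We have $|z_j|\le2k_l\kappa_l/(1-\theta)\le\theta^2/8$. From~\eqref{eq:disc} and $\sum_l\kappa_l\le D/(\theta N_0)$ we get $\|z\|_2\le(1-\theta)^{-2}(\|x\|_2+\theta/\sqrt m)$. By~\eqref{eq:x} and $\Delta\sqrt m/(2\tau_r)\le u$,
\[
K:=\frac{\sqrt m\,\|z\|_2}{2(1-\theta)}+\theta u\le\frac{\Delta\sqrt m}{2\tau_r}+8\theta u .
\]
For $t=y/K\le2/\theta$ we have $(1+t)|z_j|\le\theta$. The Gaussian laws $P$ and $Q$ before and after the change satisfy
\begin{align*}
\log\E_P(dP/dQ)^t&=\frac m2\sum_j\big[(1+t)\log(1+z_j)-\log(1+(1+t)z_j)\big]\\
&=\frac m2\sum_j\int_0^{z_j}\frac{t(1+t)\,v\,dv}{(1+v)(1+(1+t)v)}\le t(1+t)K^2 .
\end{align*}
Lemma~\ref{lem:holder} gives $\ell_f(\M^+)\le y+K$. Finally, we go from $\M^+$ to $\M(\Lambda')$ by the exchanges of Step 3 in the opposite direction. By~\eqref{eq:total}, $\ell_f$ never exceeds $y+K+\theta u\le3u$, so each exchange is permitted. Since $10\theta\le\eta$, this proves~\eqref{eq:pair}.
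\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u=\sqrt{\log(1/\delta)}$ and suppose that~\eqref{eq:lower} fails. Then $\tau_r>0$, and there is $\Delta>\varepsilon$ with $\Delta\sqrt m/(2\tau_r)<(1-\eta)u-\sqrt{\log4}$. With probability at least $1/4$ the algorithm stops within $m$ products and returns a value at most $\tr A$, or else the same holds with ``at least $\tr A$''. The two cases are symmetric, so assume the first.

The test $f$ given by Lemma~\ref{lem:sim} for this event has $\ell_f(\M(\Lambda))\le\sqrt{\log4}\le u$. Theorem~\ref{thm:pair} provides $\Lambda'$ with $\tr\Lambda'>\tr A+\varepsilon$ and $\ell_f(\M(\Lambda'))<u$. On the input $U\Lambda'U^T$ the error thus exceeds $\varepsilon$ with probability greater than $\delta$. The same is then true for some fixed $U$, which contradicts reliability.
\end{proof}

\section{Analysis of the exchange}\label{sec:exchange}

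In this section we prove Lemma~\ref{lem:exchange}. We first deform $g_1,\dots,g_N$ so that they reproduce the term $\psi_0\otimes g_0g_0^T$ exactly. For a fixed $g_0$ this changes their law substantially. We then show that, after averaging over $g_0$, almost nothing remains except a change of variances.

We write $x\lesssim y$, or $x=O(y)$, if $x\le D^cy$ for an absolute constant $c$. Since $D\ge3$, this also absorbs absolute factors. By taking $c_0$ large, we may assume that each of the finitely many quantities below that are $O(\sqrt\alpha)$ is less than any required absolute constant.

Let $G\in\R^{N\times s}$ have rows $g_1^T,\dots,g_N^T$, and let $P_0$ be its standard Gaussian law. For $1\le l\le d$ define
\[
\Psi_l=\diag(\psi_{1l},\dots,\psi_{Nl}),\qquad W=\diag(1/b_j),\qquad H=\sum_l\psi_{0l}W\Psi_l .
\]
The assumptions give $\|\Psi_l\|_F=1$, $\|\Psi_l\|_2\le\sqrt\kappa$, $\|W\|_2\le2$, $\|H\|_2\le2\kappa$ and $\|H\|_F^2\le4\kappa$. Set $\M(G)=(G^TW^{-1}\Psi_lG)_{l=1}^d$. Then $X=\M(G)+\psi_0\otimes g_0g_0^T$. The law of $X'$ is the image under $\M$ of the law $Q$ of $(I+H)^{1/2}G$.

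\subsection{A flow that shifts the moments}

For real or complex $G$ define
\[
B=[\Psi_1G,\dots,\Psi_dG],\qquad\Sigma=B^TB,\qquad Y_l=G^TW\Psi_lG-\tr(W\Psi_l)I .
\]
Apply (F3) to $\Psi_l\Psi_{l'}$ and $W\Psi_l$, and use Markov's inequality. This gives a set $\G_0$ of real matrices with $P_0(\G_0)\ge1/2$ on which
\begin{equation}\label{eq:good}
\|\Sigma-I\|_2\lesssim\sqrt\alpha,\qquad\|B\|_2\lesssim1,\qquad\|Y_l\|_2\lesssim\sqrt s .
\end{equation}
For $t>0$, let $\G_t$ be the set of real matrices at distance less than $t\sqrt s$ from $\G_0$ in the spectral norm. Let $\mathcal D$ be the set of complex matrices at distance less than $40\sqrt s$. A perturbation of this size changes $B$ by $O(\sqrt\alpha)$ and $Y_l$ by $O(\sqrt s)$. Hence~\eqref{eq:good} holds on all of $\mathcal D$, and there we can define
\[
J=\Sigma^{-1}(\psi_0\otimes I_s),\qquad Z(G)=\tfrac12WBJ .
\]
The $s\times s$ blocks of $J$ satisfy $\|J_l-\psi_{0l}I\|_2\lesssim\sqrt{\kappa\alpha}$. The norms $\|J\|_2$, $\|Z\|_2$ and $\|HG\|_2$ are all $O(\sqrt\kappa)$.

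Choose $\rho=D^{-c}\sqrt{s/\kappa}$ so that $\rho\|Z\|_2\le\sqrt s$ on $\mathcal D$. Note that $s/\rho\lesssim\sqrt\alpha$ and $\kappa\rho\le\sqrt\alpha$. For a complex symmetric matrix $S$ with $\|S\|_2<\rho$, let $T_S$ be the time-one map of the differential equation
\[
\dot G=Z(G)S .
\]
Trajectories move by at most $\sqrt s$. Thus $T_S(G)$ is defined and holomorphic in $(S,G)$ for $G$ within distance $38\sqrt s$ of $\G_0$. Because $G^TW^{-1}\Psi_lZ=\frac12(\Sigma J)_l=\frac12\psi_{0l}I$, we obtain the exact identity
\begin{equation}\label{eq:shift}
\M(T_SG)=\M(G)+\psi_0\otimes S .
\end{equation}

\begin{lemma}\label{lem:flow}
For $G\in\G_{32}$ and complex symmetric $S$ with $\|S\|_2<\rho$ there is a function $\Phi(S,G)$, holomorphic in $S$ and smooth in $G$, with the following properties. For real $S$, the image of $P_0|_{\G_{33}}$ under $T_S$ has density $e^{\Phi(S,G)}$ with respect to $P_0$ on $\G_{32}$. Moreover, with $R(S)=\nabla_G\Phi(S,G)$,
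\begin{equation}\label{eq:phi}
|\Phi(S,G)|\lesssim\sqrt\alpha\,\|S\|_*,\qquad\|R(S)\|_F\lesssim\sqrt\kappa\,\|S\|_F,
\end{equation}
and the linear part $R_1$ of $R$ at $S=0$ satisfies
\begin{equation}\label{eq:R1}
\|R_1(S)-HGS\|_F\lesssim\sqrt{\kappa\alpha}\,\|S\|_F .
\end{equation}
\end{lemma}
\begin{proof}
Write $B\Sigma^{-1}=[C_1,\dots,C_d]$ and $\Pi=B\Sigma^{-1}B^T$. Let a prime denote the derivative with respect to $G$ in a direction $E$. Then
\[
2Z'S=\sum_lW(I-\Pi)\Psi_l\,E\,J_lS-\sum_lWC_l\,E^T\,\Psi_lBJS .
\]
The linear map $E\mapsto X_1EX_2$ has trace $\tr X_1\tr X_2$, and the map $E\mapsto X_1E^TX_2$ has trace $\tr(X_1^TX_2)$. It follows that $\tr(G^TZS)-\operatorname{div}(ZS)=\frac12\tr(\Theta S)$, where
\[
\Theta(G)=\sum_l\Big[\big(Y_l+\tr(W\Pi\Psi_l)I\big)J_l+C_l^TW\Psi_lBJ\Big].
\]
Define
\[
\Phi(S,G)=\frac12\int_0^1\tr\big(\Theta(T_{-tS}G)\,S\big)\,dt .
\]
For real $S$, each $G\in\G_{32}$ has the unique preimage $T_{-S}G\in\G_{33}$. The claim about the density now follows from Liouville's formula for the Jacobian of a flow.

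Since $\Pi$ has rank at most $ds$, we have $|\tr(W\Pi\Psi_l)|\lesssim s\sqrt\kappa\le\sqrt s$. With~\eqref{eq:good} this gives $\|\Theta\|_2\lesssim\sqrt\alpha$ on $\mathcal D$, which proves the first bound in~\eqref{eq:phi}.

Let $\|E\|_F=1$. On $\mathcal D$, the product rule gives
\[
\|B'\|_F+\|(\Sigma^{-1})'\|_F+\|C_l'\|_F\lesssim\sqrt\kappa,\qquad\|J'\|_F+\|Z'\|_F\lesssim\kappa,\qquad\|Y_l'\|_F\lesssim1 .
\]
The number $\tr(W\Pi\Psi_l)$ is the trace of the $ds\times ds$ matrix $\Sigma^{-1}B^T\Psi_lWB$, so its derivative is $O(\kappa\sqrt s)=O(\sqrt{\kappa\alpha})$. Also $\|J_l\|_F\lesssim\sqrt\alpha$. Hence every term of $\Theta'$ other than $\sum_lY_l'J_l$ has Frobenius norm $O(\sqrt{\kappa\alpha})$. Replacing $J_l$ by $\psi_{0l}I$ in that sum, we find
\begin{equation}\label{eq:theta}
\|\Theta'-E^THG-G^THE\|_F\lesssim\sqrt{\kappa\alpha},\qquad\|\Theta'\|_F\lesssim\sqrt\kappa .
\end{equation}
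Because $R_1(S)=\frac12\nabla_G\tr(\Theta(G)S)$, the first estimate proves~\eqref{eq:R1}. Finally, $\|Z'S\|_F\lesssim\kappa\rho\le\sqrt\alpha$. By Gronwall's inequality, the derivative of $T_{-tS}$ increases the Frobenius norm by a factor of at most $2$. The chain rule and the second estimate in~\eqref{eq:theta} give the bound on $R$.
\end{proof}

\subsection{Averaging over the extra vector}

Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,64]$ and $0$ on $[128,\infty)$. Put $S(g)=\chi(\|g\|_2^2/s)\,gg^T$, so that $\|S(g)\|_*\le128s$. Define $\widetilde G=T_{S(g_0)}G$ if $G\in\G_{33}$, and $\widetilde G=G$ otherwise. Let $P$ be the law of $\widetilde G$. We have $\mathbb P(\|g_0\|_2^2>64s)\le e^{-24s}$, so~\eqref{eq:shift} and (F1) give
\begin{equation}\label{eq:couple}
\mathbb P\big(\M(\widetilde G)\ne X\big)\le2e^{-24s}.
\end{equation}

\begin{lemma}\label{lem:gradient}
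On $\G_{32}$ we have $dP/dP_0\le e^s$ and $\|\nabla\log(dP/dQ)\|_F\lesssim\alpha$.
\end{lemma}
\begin{proof}
Fix $G\in\G_{32}$ and let $V(g)=\Phi(S(g),G)$. By Lemma~\ref{lem:flow}, $dP/dP_0=\E e^{V(g_0)}$ and $|V|\le s/2$. This proves the first claim. Let $\nu$ be the probability density proportional to $\exp(V(g)-\|g\|_2^2/2)$. Then
\begin{equation}\label{eq:grad}
\nabla\log(dP/dP_0)=\E_\nu R(S(g)).
\end{equation}

We first show that (F4) applies to $\nu$. For a real symmetric matrix $E\neq0$, the function $\zeta\mapsto\Phi(S(g)+\zeta E,G)$ is holomorphic for $|\zeta|\le s/\|E\|_*$, and it is $O(\sqrt\alpha\,s)$ there by~\eqref{eq:phi}. By Cauchy's estimates, its first two derivatives at zero are $O(\sqrt\alpha\|E\|_*)$ and $O(\sqrt\alpha\|E\|_*^2/s)$. The first two derivatives of $S(g)$ in a unit direction have nuclear norm at most $C\sqrt s$ and $C$, respectively. The chain rule gives $\|\nabla^2V\|_2\lesssim\sqrt\alpha$ on $\R^s$. Since $V$ is even, (F4) applies. The cutoff changes the second moment matrix by at most $e^s\,\E\big[\|g_0\|_2^2;\ \|g_0\|_2^2>64s\big]\le e^{-s}\le\kappa$. Thus $\|\E_\nu S(g)-I\|_2\lesssim\sqrt\alpha$. With~\eqref{eq:R1} and $\|HG\|_2\lesssim\sqrt\kappa$, we conclude that
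\begin{equation}\label{eq:linear}
\|\E_\nu R_1(S(g))-HG\|_F\lesssim\alpha .
\end{equation}

Next, expand $R=\sum_{q\ge1}R_q$ into homogeneous polynomials in $S$. By~\eqref{eq:phi}, $\|R\|_F\lesssim\sqrt\alpha\rho$ on the ball $\|S\|_2<\rho$. Cauchy's estimates give, uniformly in $q$,
\begin{equation}\label{eq:Rq}
\|R_q(S)\|_F\lesssim\sqrt\alpha\,\rho\,(\|S\|_2/\rho)^q .
\end{equation}
For a single $g$ this only yields $\sum_{q\ge2}\|R_q(S(g))\|_F\lesssim\alpha s$. We gain the missing factor $s$ by considering $s$ vectors at once.

Draw $h_1,\dots,h_s$ independently from $\nu$ and let $S_i=S(h_i)$. By (F4), outside an event of probability $e^{-s}$ we have
\[
\Big\|\sum_i\omega_iS_i\Big\|_2\le\|[h_1,\dots,h_s]\|_2^2\le Cs\qquad\text{for all }\omega_i\in\mathbb C\text{ with }|\omega_i|\le1 .
\]
Following Aron and Globevnik~\cite{aron}, let $\omega_1,\dots,\omega_s$ be independent uniformly distributed $q$th roots of unity. A monomial of degree $q$ in the $\omega_i$ has mean zero unless it is some $\omega_i^q$. Therefore
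\[
\sum_iR_q(S_i)=\E_\omega R_q\Big(\sum_i\omega_iS_i\Big).
\]
Outside the exceptional event, \eqref{eq:Rq} gives $\|\sum_i\sum_{q\ge2}R_q(S_i)\|_F\lesssim\sqrt\alpha\,s^2/\rho\lesssim\alpha s$. On that event the same sum is $O(\alpha s^2)$. Taking expectations and dividing by $s$, we obtain
\begin{equation}\label{eq:higher}
\Big\|\E_\nu\sum_{q\ge2}R_q(S(g))\Big\|_F\lesssim\alpha+\alpha se^{-s}\lesssim\alpha .
\end{equation}

By~\eqref{eq:grad}, \eqref{eq:linear} and~\eqref{eq:higher}, the gradient of $\log(dP/dP_0)$ is within $O(\alpha)$ of $HG$. The gradient of $\log(dQ/dP_0)$ is $(I+H)^{-1}HG$, which is within $O(\kappa\sqrt\alpha)$ of $HG$. Subtracting proves the lemma.
\end{proof}

It remains to turn this local bound into a statement about tests.

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $F=\log(dP/dQ)$ on $\G_{32}$, and let $K=D^c\alpha\le1$ bound its gradient. By (F1), $P_0(\G_{10}^c)\le e^{-50s}$. Let $F_0$ be a median of $F$ under $P_0$ conditioned on $\G_{10}$. The subsets of $\G_{10}$ on which $F\le F_0$ and $F\ge F_0$ both have measure at least $1/4$. Let $\mathcal E$ consist of the points of $\G_{10}$ at Frobenius distance less than $11\sqrt s$ from each of them. Then $P_0(\mathcal E^c)\le3e^{-50s}$ by (F1).

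Any segment of Frobenius length at most $22\sqrt s$ that starts in $\G_{10}$ stays in $\G_{32}$. Hence $|F-F_0|\le11K\sqrt s$ on $\mathcal E$. It follows that $F$ is $K$-Lipschitz on $\mathcal E$: for points at distance at most $22\sqrt s$ we integrate along the segment, and for all others we use the bound on $|F-F_0|$.

Extend $F|_{\mathcal E}$ to a $K$-Lipschitz function $\widehat F$ on $\R^{N\times s}$, and let $\widehat P$ be the probability measure proportional to $e^{\widehat F}Q$. Apply (F2) to $\log(d\widehat P/dQ)$. The function in (F2) then vanishes at $1$, and evaluating it at $1+t$ and $-t$ gives
\begin{equation}\label{eq:renyi}
\log\E_{\widehat P}(d\widehat P/dQ)^t\le t(1+t)K^2,\qquad\log\E_Q(dQ/d\widehat P)^t\le t(1+t)K^2
\end{equation}
for all $t>0$. By Lemma~\ref{lem:holder}, passing between $\widehat P$ and $Q$ increases $\ell_{f\circ\M}$ by at most $K$, in either direction.

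The measures $P$ and $\widehat P$ agree after conditioning on $\mathcal E$, and both give little mass to $\mathcal E^c$. Indeed, Lemma~\ref{lem:gradient} gives $P(\mathcal E^c)\le P_0(\G_{10}^c)+e^sP_0(\mathcal E^c)\le4e^{-49s}$. Next, $\E_{P_0}(dQ/dP_0)^2=\det(I-H^2)^{-s/2}\le4$. The Cauchy--Schwarz inequality and~\eqref{eq:renyi} with $t=1$ then give
\[
Q(\mathcal E^c)\le2P_0(\mathcal E^c)^{1/2},\qquad\widehat P(\mathcal E^c)\le e\,Q(\mathcal E^c)^{1/2}\le6e^{-12s}.
\]
Together with~\eqref{eq:couple}, this shows that $|\E f(X)-\E_{\widehat P}(f\circ\M)|\le e^{-6s}$.

An error of $e^{-6s}$ in an expectation that is at least $e^{-4s}$ increases $\ell$ by at most $2e^{-s}\le2\alpha$. Whether we start from $\ell_f(X)\le\sqrt s$ or from $\ell_f(X')\le\sqrt s$, this error occurs at a point where $\ell\le\sqrt s+K\le2\sqrt s$. The total increase is therefore at most $K+2\alpha\le D^{c_0}\alpha$.
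\end{proof}

\section{A matching variant of A-Hutch++}\label{sec:upper}

Algorithm~\ref{alg:shifted} modifies the prototype algorithm of~\cite{pck} in two ways. It doubles the rank until sampling has become cheap in comparison, and it shifts the remainder. The shift plays the same role as the normalization of test vectors in~\cite{xtrace,girard}. It need not be known during deflation, because the range of $[\Omega,A\Omega]$ contains that of $(A-\mu I)\Omega$ for every $\mu$.

\begin{algorithm}[ht]
\caption{Shifted A-Hutch++}\label{alg:shifted}
\textbf{input:} Symmetric $A\in\R^{n\times n}$, $\varepsilon>0$, $\delta\in(0,1/4]$, $\eta\in(0,1]$.\\
\textbf{output:} An estimate of $\tr(A)$.
\begin{algorithmic}[1]
\State $\theta=\eta/30$, \ $L=\log(4/\delta)$, \ $k_0=\lceil8\theta^{-2}\log(400/\delta)\rceil$.
\For{$k=k_0,2k_0,4k_0,\dots$}
\State If $4k\ge n$, recover $A$ from $n$ Gaussian vectors and \textbf{return} $\tr(A)$.
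\State Draw standard Gaussian $\Omega\in\R^{n\times k}$, $x\in\R^n$ and $\Xi\in\R^{n\times k}$.
\State Let $Q$ be an orthonormal basis of $\operatorname{range}[\Omega,A\Omega]$ and $\Pi=I-QQ^T$.
\State $\mu=x^T\Pi A\Pi x/x^T\Pi x$ and $B=\Pi(A-\mu I)\Pi$.
\State $F^2=\|B\Xi\|_F^2/((1-\theta)k)$ and $N=\lceil4(1+\theta)LF^2/\varepsilon^2+L/\theta\rceil$.
\State If $N\le k/\theta$, \textbf{return} $\tr(Q^TAQ)+\mu\tr(\Pi)+\tr_N(B)$, using new samples.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:shifted} is $(\varepsilon,\delta)$-reliable and has depth at most two. For every symmetric $A$ and every integer $r\ge0$, with probability at least $0.99$ it uses at most
\[
(1+\eta)\frac{4\log(4/\delta)}{\varepsilon^2}\tau_r^2+\frac C{\eta^2}\big(r+\log(1/\delta)\big)
\]
matrix-vector products.
\end{theorem}
\begin{proof}
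Number the Gaussian vectors in order of first use. Then Definition~\ref{def:depth}(ii) holds with $p=2$.

By~\eqref{eq:tail} applied to $B^2$, the quantity $\|B\Xi\|_F^2/k$ lies within a factor $1\pm\theta$ of $\|B\|_F^2$, except with probability $2e^{-k\theta^2/8}$. Summed over all stages, this probability is at most $\delta/100$. Outside this event $F\ge\|B\|_F$ at every stage. Since $4\varepsilon F\le4\theta F^2+\varepsilon^2/\theta$, the bound~\eqref{eq:tail} shows that $\tr_N(B)$ then has error greater than $\varepsilon$ with probability at most $\delta/2$. This proves reliability.

Now consider a stage with $k\ge k_1:=800(r+1)/\theta$, and let $\mu_*$ be an optimal shift in~\eqref{eq:mstar}. By~\cite[Theorem 9.1 and proof of Theorem 10.5]{hmt},
\[
\|\Pi(A-\mu_*I)\|_F^2\le\tau_r^2+Y,\qquad Y\ge0,\qquad\E Y=\frac{r}{k-r-1}\tau_r^2 .
\]
Let $n'=\tr\Pi>2k$, $\bar\mu=\tr(\Pi A)/n'$ and $B_0=\Pi(A-\bar\mu I)\Pi$. The shift $\bar\mu$ minimizes the Frobenius norm, so $\|B_0\|_F^2\le\tau_r^2+Y$. Moreover, $\|B\|_F^2=\|B_0\|_F^2+n'(\mu-\bar\mu)^2$, and the last term has conditional mean $2\|B_0\|_F^2/(n'+2)$. By Markov's inequality, $\|B\|_F^2\le(1+\theta)^2\tau_r^2$ except with probability $(2r+1)/(\theta k)$. These probabilities sum to at most $1/200$. Thus, with probability at least $0.99$, every stage with $k\ge k_1$ has
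\[
N\le N_*:=\frac{(1+\theta)^4}{1-\theta}\,\frac{4L\tau_r^2}{\varepsilon^2}+\frac L\theta+1 .
\]
On this event the last stage has $k\le\max(k_0,2k_1,2\theta N_*)$. The final sampling takes at most $\max(N_*,k_1/\theta)$ products, and all other steps together take at most $8k$. The claim follows from $(1+16\theta)(1+\theta)^4/(1-\theta)\le1+\eta$.
\end{proof}

\subsection{The optimal number of matrix-vector products}

Fix $A$, $\varepsilon$ and $\delta$. Let $m_p$ be the least $m$ such that some $(\varepsilon,\delta)$-reliable algorithm of depth at most $p$ stops within $m$ products on $UAU^T$ with probability at least $1/2$. The algorithm may depend on the eigenvalues of $A$. Define $m_\infty$ in the same way without a restriction on the depth, and write $M(r)=4\log(1/\delta)\tau_r^2/\varepsilon^2$.

\begin{corollary}\label{cor:order}
There are absolute constants $c,C$ such that for every symmetric $A$, $\varepsilon>0$, $\delta\le1/10$ and $p\ge2$,
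\[
(2p)^{-c}\,m^*-\log(1/\delta)\le m_p\le C\big(m^*+\log(1/\delta)\big),
\qquad
m^*\le\big(m_\infty+\log(1/\delta)\big)^c .
\]
\end{corollary}
\begin{proof}
The upper bound on $m_p$ is Theorem~\ref{thm:upper} with $\eta=1$. For the lower bound, apply Theorem~\ref{thm:lower} with $\eta=1/10$ and $m=\max(m_p,\lceil9\log(1/\delta)\rceil)$. The bracket in~\eqref{eq:lower} is at least $0.12\sqrt{\log(1/\delta)}$, so $M(r)\le70m$. Hence $m^*\le((20p)^a+70)m$. For $m_\infty$, use the same argument with $p=m$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Consider a sequence of problems $(A,\varepsilon,\delta)$ with $\delta\to0$, and numbers $M$ with $\log(1/\delta)=o(M)$. Assume that $M(r)\le(1+o(1))M$ for some $r=o(M)$.
\begin{itemize}
\item[(i)] If $M(tM)\ge(1-o(1))M$ for every fixed $t$, then $m_p=(1+o(1))M$ for every fixed $p\ge2$.
\item[(ii)] If $M(M^{a+2})\ge(1-o(1))M$, then $m_\infty=(1+o(1))M$.
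\end{itemize}
\end{corollary}
\begin{proof}
Fix $\eta<1/2$. Theorem~\ref{thm:upper} gives $m_\infty\le m_p\le(1+\eta+o(1))M$. Hence $m=\max(m_p,\lceil9\log(1/\delta)\rceil)$ is eventually at most $2M$. Theorem~\ref{thm:lower} gives $m\ge(1-\eta-o(1))^2M(r)$ with $r\le2(2p/\eta)^aM$. Letting $\eta\to0$ proves (i). For (ii), replace $m_p$ by $m_\infty$ and take $p=m$. Then $r\le M^{a+2}$ eventually.
\end{proof}

As an illustration, take the spectra $\lambda_j=j^{-\gamma}$ used in the experiments of~\cite{hpp,pck}. For fixed $\gamma>1/2$, $\tau_r^2$ is of order $r^{1-2\gamma}$ when $1\le r\le n/8$. At any fixed depth $p\ge2$, the optimal cost is then of order $(\sqrt{\log(1/\delta)}/\varepsilon)^{1/\gamma}$, provided that this number lies between a large multiple of $\log(1/\delta)$ and $n$. For fixed $0<\gamma<1/2$ we have $\tau_r=(1+o(1))\tau_0$ whenever $r=o(n)$. If $\delta\to0$ and $M=M(0)$ satisfies $\log(1/\delta)=o(M)$ and $M^{a+2}=o(n)$, then $(1+o(1))M$ products are necessary and sufficient among all algorithms.

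\section{Conclusion}

Among algorithms of bounded depth, the balance between deflation and sampling behind A-Hutch++ describes the cost of certified trace estimation at every spectrum, once a shift is allowed. Up to a constant factor and $O(\log(1/\delta))$ products, verifying the trace of a randomly rotated matrix with known eigenvalues is as expensive as estimating it from scratch. It remains open whether the factor $p^a$ in Theorem~\ref{thm:lower} can be removed, which would extend this conclusion to all adaptive algorithms. A proof would have to avoid Lemma~\ref{lem:sim}, since that reduction grants an algorithm $pm$ products in place of $m$.

\end{document}
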